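# Cooperative Online Learning: One Random Placement Is Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online convex optimization on a network where, at each time step, an active agent predicts and its loss function is passed to its neighbors. Cesa-Bianchi, Cesari, and Monteleoni proved an expected regret of order $\sqrt{\alpha T}$ for i.i.d. activations, where $\alpha$ is the independence number and $T$ is the horizon. We obtain this rate for *arbitrary* sequences of activations and losses, provided the agents are assigned to the nodes by one random permutation that the environment does not see. With probability $1-\delta$, the regret is $\mathcal O\big(\sqrt{\beta T\ln(1/\delta)}\big)$, where $\beta\le\alpha$ depends only on the degrees. Agents know neither the graph nor the horizon, and they observe only their neighbors' losses and who sent them. The i.i.d. theorem follows, up to a constant factor, as a special case. We also show that $\sqrt{\beta T}$ is optimal on every graph, that the dependence on $\delta$ is optimal when the graph is unknown, and that agents who disregard the sender suffer linear regret with constant probability.

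## 1 Introduction

Prediction requests in a distributed system rarely arrive independently. Sensors wake up on fixed schedules, users generate long sessions, and the data of a server depend on the population it serves. Guarantees for cooperative learning are therefore most useful when they let the active agent depend on both the time step and the loss.

We study this issue in the model of Cesa-Bianchi, Cesari, and Monteleoni [9]. There are $N$ agents on the nodes of a graph. At each step, the active agent predicts and pays a convex loss, which is then revealed to it and to its neighbors. The main theorem of [9] states that, if activations are i.i.d. and all agents run Online Mirror Descent (OMD), the expected regret is $\mathcal O(\sqrt{\alpha T})$. For adversarial activations, their bound is $\mathcal O(\sqrt{\overline\chi T})$, where $\overline\chi$ is the clique-covering number, and the agents must know a minimum clique cover. The two bounds can be far apart: for most graphs, $\alpha=\mathcal O(\ln N)$ and $\overline\chi=\Omega(N/\ln N)$.

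We show that the better rate needs no randomness in the schedule. The environment may know the graph, and may choose who is active and which loss is paid at every step. We only assume that it does not know which agent occupies which node. Under this assumption, with probability at least $1-\delta$, our algorithm has regret
$$
\mathcal O\Big(\sqrt{\beta\,T\ln(1/\delta)}\Big),
\qquad\text{where}\qquad
\beta=\frac1N\Big(\sum_v\frac1{\sqrt{1+\deg v}}\Big)^2\le\alpha .
$$
The assumption generalizes that of i.i.d. activations, which correspond to treating every time step as a separate agent. It also covers every random network whose law is invariant under relabeling. On a uniformly random graph drawn independently of the environment's choices, for instance, the bound for adversarial activations drops from $\sqrt{NT/\ln N}$ to $\sqrt T$.

To see the difficulty, consider a star. A leaf running OMD is misled whenever the center has data that conflict with its own. A symmetry argument shows that OMD still has small *expected* regret under random placement. This is only because linear positive regret on some placements cancels linear negative regret on others. Since the placement is drawn once, no averaging takes place over time, and OMD has linear regret with constant probability. At the other extreme, agents who learn in isolation cannot be misled, but they pay $\sqrt{NT}$.

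Our algorithm combines two ideas. First, each agent runs a learner that controls both its total regret and the way that regret is distributed among the sources of its feedback. Second, each agent listens only to a random subset of its neighbors, whose size is also random. The analysis of the learner (Lemma 3) and a concentration inequality for these random subsets (Lemma 5) are the technical core of the paper.

## 2 Related Works

The closest work is [9]. Its Theorems 2 and 3 give the $\sqrt{\alpha T}$ bound in expectation for stochastic activations, and its Theorem 6 gives the $\sqrt{\overline\chi T}$ bound. For uniform activation probabilities, $\sqrt\beta$ appears as an intermediate quantity in the proof of its Theorem 2. Our Theorems 4 and 5 adapt the star construction of its Theorem 5.

Extensions to semi-bandits [11] and to feedback graphs [10] assume activations that are independent over time. Achddou, Cesa-Bianchi, and Qiu [3] prove high-probability bounds for a gossip model, again with stochastic availability. Arbitrary schedules have been treated with richer communication. Achddou, Cesa-Bianchi, and Laforgue [2] let the active agent fetch models from its neighbors, and Hsieh et al. [18] bound the regret in terms of the delays with which feedback reaches the agents. Our agents neither fetch nor relay anything.

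Gatmiry and Schneider [13] study prediction when each round sees a prescribed set of other rounds, with a graph known to both players. In that model, Li and Li [19] exhibit graphs with the same degrees and regrets of order $\sqrt T$, $T^{3/4}$, and $T$. Under random placement, in contrast, the degrees determine the rate.

Several of our tools have precedents. Choosing a prediction orthogonal to the gradient of a potential is Blackwell's method [6], in the conic form of [1, 14, 15]. Splitting a regularizer into shared and individual parts comes from multitask learning [8, 12]. Controlling regret on several subsequences at once is the time-selection problem of [7]. Sampling a subset at a random rate is Owen's representation of the Shapley value [21]. Finally, Aden-Ali et al. [4] turn leave-one-out bounds into high-probability bounds through martingales over the prefixes of a sample. Lemma 5 is in the same spirit, but it handles signed quantities summed over $N$ overlapping neighborhoods, where a separate bound for each neighborhood would be too weak.

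## 3 Preliminaries and definitions

Let $G=(V,E)$ be a graph with $N$ nodes, possibly directed. The set $\mathcal N_v$ consists of $v$ and the nodes from which $v$ receives feedback. We write $n_v=|\mathcal N_v|$, denote by $\alpha_G$ the independence number with directions ignored, and set
$$
\beta_G=\frac1N\Big(\sum_{v\in V}\frac1{\sqrt{n_v}}\Big)^2 .
$$

**Lemma 1.** *Every graph satisfies $1\le\beta_G\le8\alpha_G$. If $G$ is undirected, then $\beta_G\le\alpha_G$.*

*Proof.* The first inequality follows from $n_v\le N$. For undirected graphs, Cauchy–Schwarz and the Caro–Wei bound [5] give $\beta_G\le\sum_v1/n_v\le\alpha_G$. In general, order the nodes so that $n_1\le\dots\le n_N$. The first $i$ nodes span at most $i(n_i-1)$ edges, so Turán's theorem gives $\alpha_G\ge i/(2n_i)$. Hence $\sum_i n_i^{-1/2}\le\sum_i\sqrt{2\alpha_G/i}\le\sqrt{8\alpha_GN}$. ∎

The agents are $1,\dots,N$. The environment fixes active agents $a_1,\dots,a_T$ and convex losses $\ell_1,\dots,\ell_T$ on a compact convex set $\mathcal X\subset\mathbb R^d$. A bijection $\pi$, called the *placement*, puts agent $a$ on node $\pi(a)$. At each step $t$:

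1. agent $a_t$ predicts $x_t\in\mathcal X$ and pays $\ell_t(x_t)$;
2. every agent $a$ with $\pi(a_t)\in\mathcal N_{\pi(a)}$ observes $(a_t,\ell_t)$.

As in [9, Theorem 6], agents can tell who sent a loss. The network regret is
$$
R_T=\sum_{t=1}^T\ell_t(x_t)-\min_{u\in\mathcal X}\sum_{t=1}^T\ell_t(u).
$$

**Assumption 1 (Random placement).** The placement $\pi$ is drawn uniformly at random after the sequence $(a_t,\ell_t)_{t\le T}$ has been fixed.

Let $g:\mathcal X\to[0,D]$ be continuous and $\sigma$-strongly convex with respect to a norm $\|\cdot\|$. We assume that each loss has at every point a subgradient $\nabla\ell_t(x)$ of dual norm at most $L$, and we put $B=L\sqrt{D/\sigma}$. OMD with regularizers $\sqrt t\,g/\eta$ and $\eta=\sqrt{\sigma D}/L$ has regret at most $2B\sqrt n$ after any number $n$ of rounds [9, Theorem 1].

In the algorithms and in the proofs of the upper bounds, we rescale $g$, the norm, and the losses so that $D=\sigma=L=1$. Strong convexity at midpoints then shows that $\mathcal X$ has diameter at most $\sqrt8$. Throughout, $k\ge3$ is an integer confidence parameter. We do not optimize constants.

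## 4 Learning with Labeled Rounds

In this section there is a single learner. Each round carries a label, which is announced before the prediction. Let $R_c(u)$ be the regret against $u$ on the rounds labeled $c$, and let $T_c$ be the number of those rounds. OMD controls only $\sum_cR_c(u)$. We need to ensure that a large positive regret on some labels cannot hide behind a large negative regret on others.

Let $\mathcal A$ be the finite-dimensional space of affine functions on $\mathcal X$, and let $\mathrm{ev}_x$ be the functional $z\mapsto z(x)$. The following substitute for a squared Euclidean norm is constructed in Appendix A.

**Lemma 2.** *There is a differentiable convex function $\Psi:\mathcal A\to\mathbb R$ with $\Psi(0)=0$ such that:*

1. *$\Psi(z)\ge z(x)^2$ for all $z\in\mathcal A$ and $x\in\mathcal X$;*
2. *$\Psi(z+r)\le\Psi(z)+\Psi'(z)[r]+180$ whenever $r\in\mathcal A$ is $1$-Lipschitz and $|r|\le\sqrt8$ on $\mathcal X$.*

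The learner stores a function $z_c\in\mathcal A$ for each label and uses the potential
$$
\Phi=\Psi\Big(\sum_cz_c\Big)+\sum_c\Psi(z_c).
$$
Let $T_c(t)$ count the occurrences of $c$ in rounds $1,\dots,t$. A number $s>0$ is *admissible* at time $t$ if
$$
\sum_c\min\{T_c(t)/s^2,\,1\}\le k .
$$
Admissibility is preserved when $s$ increases or $t$ decreases. The *scale* $\rho_t$ is the largest of $1,2,4,\dots$ that is not admissible at time $t$, or $0$ if all of them are admissible. It is nondecreasing in $t$. A *phase* is a maximal interval of rounds with the same scale.

> **Algorithm 1: Labeled learner**
>
> At the start of each phase, set all $z_c$ to $0$. In round $t$, with label $c$:
>
> **Private round**, if $T_c(t)>4\rho_t^2$ or $\Psi(z_c)>\rho_t^2$. Predict and update with an instance of OMD reserved for the private rounds of $c$. This instance is never restarted.
>
> **Shared round**, otherwise.
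>
> 1. Replace $z_c$ by a minimizer of $\Phi$ over $\{z\in\mathcal A: z\ge z_c\text{ on }\mathcal X\}$, keeping the functions of the other labels fixed.
> 2. Write $\Psi'(\sum_{c'}z_{c'})+\Psi'(z_c)=\omega\,\mathrm{ev}_{x_t}$ with $\omega\ge0$ and $x_t\in\mathcal X$. Predict $x_t$.
> 3. Add to $z_c$ the function $r_t(x)=\nabla\ell_t(x_t)\cdot(x_t-x)$.

Step 1 is a convex program in at most $d+1$ variables, and it has a solution because $\Psi$ is coercive. By first-order optimality, the functional in step 2 is nonnegative on every nonnegative element of $\mathcal A$. By separation, it belongs to the closed convex cone $\mathcal K=\{\omega\,\mathrm{ev}_x:\omega\ge0,\ x\in\mathcal X\}$, so step 2 is well defined. Ties are broken by a fixed rule that does not use the names of the labels.

**Lemma 3.** *There is a universal constant $M_0$ with the following property. Run Algorithm 1 on any finite sequence, fix $u\in\mathcal X$, and let $s$ be admissible at the end of the sequence. Then there are numbers $\phi_c$ such that*
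$$
R_c(u)\le\phi_c+2\sqrt{T_c}\;\mathbb I\{T_c>s^2\}\qquad\text{for all }c,
$$
*and*
$$
\max_c|\phi_c|\le M_0s,\qquad\sum_c\phi_c\le M_0ks,\qquad\sum_c\phi_c^2\le M_0^2ks^2 .
$$

*Proof.* Every scale is smaller than $s$. Hence the scales of the phases add up to at most $2s$.

*Shared rounds.* There are none at scale $0$, so fix a phase with scale $\rho\ge1$. At its last round $t$, the value $2\rho$ is admissible. The number of shared rounds in the phase is therefore at most $\sum_c\min\{T_c(t),4\rho^2\}\le4k\rho^2$.

Step 1 does not increase $\Phi$. Since $r_t(x_t)=0$, Lemma 2 shows that step 3 increases it by at most $360$. Thus, at the end of the phase,
$$
\Big(\sum_cz_c(u)\Big)^2+\sum_cz_c(u)^2\le\Phi\le1440\,k\rho^2 .\tag{1}
$$

The losses are convex, and step 1 can only raise $z_c$. So $z_c(u)$ is always an upper bound on the regret of $c$ in the shared rounds played so far in the phase. Just before the last such round of $c$, if there is one, we have $|z_c(u)|\le\rho$. Consequently, at the end of the phase this regret is at most $\rho+\sqrt8\le4\rho$, and $z_c(u)\ge-4\rho$.

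Using the final value of $z_c$, define $\phi_{c,\rho}=\min\{z_c(u),4\rho\}$. This bounds the regret of $c$ in the shared rounds of the phase. By (1),
$$
|\phi_{c,\rho}|\le4\rho,\qquad\sum_c\phi_{c,\rho}\le38\sqrt k\,\rho,\qquad\Big(\sum_c\phi_{c,\rho}^2\Big)^{1/2}\le38\sqrt k\,\rho .\tag{2}
$$

*Private rounds.* If $c$ has $P_c$ private rounds, its regret on them is at most $2\sqrt{P_c}$. Consider the labels with $P_c\ge1$ and $T_c\le s^2$, and let $t_c$ be the last private round of $c$. Note that $P_c\le T_c(t_c)$. There are two cases.

Suppose first that $T_c(t_c)\le4\rho^2$, where $\rho=\rho_{t_c}$. Then $\Psi(z_c)>\rho^2$, and $z_c$ does not change for the rest of the phase. By (1), this happens to at most $1440k$ labels per phase. Each has $\sqrt{P_c}\le2\rho$, so these labels contribute at most $5760ks$ to $\sum_c\sqrt{P_c}$.

Otherwise, let $y$ be the largest power of two with $y^2\le T_c(t_c)$. Then $\rho_{t_c}<y\le s$ and $\sqrt{P_c}<2y$. Among the labels in this case with a given $y$, take the one with the latest $t_c$. At that time $y$ is admissible and all these labels have count at least $y^2$, so there are at most $k$ of them. Summing over $y$ gives a contribution of at most $4ks$.

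It follows that the numbers $\phi_c^{\rm pr}=2\sqrt{P_c}\,\mathbb I\{T_c\le s^2\}$ lie in $[0,2s]$ and have sum at most $11528ks$. The sum of their squares is at most $23056ks^2$. Set $\phi_c=\phi_c^{\rm pr}+\sum_\rho\phi_{c,\rho}$. The claims follow from (2) and the triangle inequality. ∎

## 5 Adversarial Activations

We now return to the network. Every agent runs the following algorithm, which uses no information about $G$, $N$, or $T$.

> **Algorithm 2: Random coalitions**
>
> 1. Draw $p$ uniformly from $[0,1/4]$. The agent's *coalition* initially contains only itself.
> 2. On hearing from another agent for the first time, admit it to the coalition with probability $p$.
> 3. Run Algorithm 1 on the rounds whose active agent is in the coalition, using that agent as the label. Rounds of other members are simulated when their feedback arrives.

Agents use independent randomness, and their coalitions need not agree. In the analysis, we toss the admission coins for all neighbors in advance.

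Let $a(v)=\pi^{-1}(v)$ be the occupant of node $v$. Let $A_v\subseteq U_v=\pi^{-1}(\mathcal N_v)$ be its coalition, and put $J_v=|A_v|$. The sizes $J_v$ are independent of each other and of $\pi$, and
$$
\mathbb P(J_v=j)\le\frac4{n_v},\qquad\mathbb P(J_v>n_v/2)\le\frac{12}{n_v}.\tag{3}
$$
The first bound follows from $\int_0^1\binom{n-1}{j-1}p^{j-1}(1-p)^{n-j}\,dp=1/n$. The second is trivial for $n_v<8$. For $n_v\ge8$ it follows from Chebyshev's inequality, because given $p$ the variable $J_v-1$ has mean at most $n_v/4$ and variance at most $3n_v/16$.

Let $T_c$ be the number of activations of agent $c$, and define
$$
s_j=\sqrt{\frac{jT}{kN}},\qquad\Lambda=\sum_v\frac{s_{n_v}}{n_v}=\sqrt{\frac{\beta_GT}k}.
$$
Since $\sum_{j\le n}s_j/j\le2s_n$, the first bound in (3) gives
$$
\sum_v\mathbb E\big[s_{J_v}/J_v\big]\le8\Lambda .\tag{4}
$$
For a nonempty set $A$ of agents, let $s(A)$ be the smallest $s\ge s_{|A|}$ such that $\sum_{c\in A}\min\{T_c/s^2,1\}\le k$. This is nondecreasing in $A$, and $s(A)\le s_N\le\Lambda$. Put $\bar s(A)=\max_cs(A\cup\{c\})$, where $c$ ranges over all agents.

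We need two lemmas before the main theorem. The first controls the following functions of the placement:
$$
Y_1=\sum_v\frac{\bar s(U_v)}{n_v},\qquad
Y_2=\sum_v\frac1{n_v}\sum_{j=1}^{n_v-1}\frac1j\;\operatorname*{avg}_{W\subseteq\mathcal N_v\setminus\{v\},\,|W|=j}s\big(\pi^{-1}(W)\big).
$$

**Lemma 4.** *If $A$ is a uniformly random set of $j$ agents, then $\big(\mathbb E[\bar s(A)^k]\big)^{1/k}\le4s_j$. Moreover, $\mathbb P(Y_1+Y_2>33\Lambda)\le e^{-k}$.*

*Proof.* Let $y\ge y_0=\sqrt{2e}$, so that $ys_j\ge s_{j+1}$. If $\bar s(A)>ys_j$, then
$$
\sum_{c\in A}\min\{T_c/(ys_j)^2,\,1\}>k-1 .
$$
The left side is a sum of values in $[0,1]$ sampled without replacement, and its mean is at most $k/y^2$. Chernoff's bound applies to such sums [17, Theorem 4], and gives
$$
\mathbb P\big(\bar s(A)>ys_j\big)\le\Big(\frac{ek}{(k-1)y^2}\Big)^{k-1}\le(y_0/y)^{2k-2}.
$$
Therefore
$$
\mathbb E\Big[\Big(\frac{\bar s(A)}{y_0s_j}\Big)^k\Big]\le1+\int_1^\infty kx^{1-k}\,dx=1+\frac k{k-2}\le4 .
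$$
The first claim follows because $4^{1/3}y_0<4$.

For each fixed set $W$ of nodes, $\pi^{-1}(W)$ is a uniformly random set of size $|W|$. By Minkowski's inequality, the $L_k$ norms of $Y_1$ and $Y_2$ are at most $4\Lambda$ and $8\Lambda$. Since $12e<33$, Markov's inequality gives the second claim. ∎

Consider a deterministic family of numbers $f_c(A)$, indexed by the sets $A$ of agents and their members $c\in A$. Call it *$M$-balanced* if, for every $A$,
$$
\max_{c\in A}|f_c(A)|\le Ms(A),\qquad\sum_{c\in A}f_c(A)\le Mk\,s(A),\qquad\sum_{c\in A}f_c(A)^2\le M^2k\,s(A)^2 .
$$
For such a family, put $\tilde f_c(A)=f_c(A)^2/(Ms(A))$ and $f^\sharp=f+\tilde f$. Then $|f^\sharp|\le2|f|$, and $f^\sharp$ is $2M$-balanced.

Balance constrains sums within one coalition, whereas the network regret takes one term from each of $N$ different coalitions. The next lemma connects the two.

**Lemma 5.** *Let $f$ be $M$-balanced and put $b=33\Lambda$. With probability at least $1-2e^{-k}$ over $\pi$,*
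$$
\sum_v\mathbb E\big[f_{a(v)}(A_v)\,\big|\,\pi\big]\le92\,Mkb .
$$

*Proof.* Let $\gamma_v(j)=n_v\,\mathbb P(J_v=j)\,\mathbb I\{j\le n_v/2\}$. Let $\theta_v(j)=\gamma_v(j)/(n_v-j)$ for $j\le n_v/2$, and $\theta_v(j)=0$ otherwise. By (3), $\gamma_v\le4$ and $\theta_v\le8/n_v$.

*Step 1: placing the agents one at a time.* Let $c_1,\dots,c_N$ be a uniformly random ordering of the agents, independent of $\pi$. Put $w_i=\pi(c_i)$ and $W_i=V\setminus\{w_1,\dots,w_{i-1}\}$. Let $\mathbb E_i$ denote expectation conditional on the whole ordering and on $w_1,\dots,w_{i-1}$. Under this conditioning, $w_i$ is uniform on $W_i$, and the sets
$$
A_{i,v}=\{c_m:m<i,\ w_m\in\mathcal N_v\}\cup\{c_i\},\qquad v\in W_i,
$$
are fixed. Write $j_{i,v}=|A_{i,v}|$. For any family $h$, define
$$
O_i(h)=\sum_{v\in W_i}\mathbb I\{w_i=v\}\,\gamma_v(j_{i,v})\,h_{c_i}(A_{i,v}),
$$
$$
H_i(h)=\sum_{v\in W_i}\mathbb I\{w_i\in\mathcal N_v\setminus\{v\}\}\,\theta_v(j_{i,v})\,h_{c_i}(A_{i,v}).
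$$
The first expression concerns the node that $c_i$ occupies, and the second concerns the vacant nodes that hear it. For $v\in W_i$, exactly $n_v-j_{i,v}$ nodes of $\mathcal N_v\setminus\{v\}$ lie in $W_i$. Hence
$$
\mathbb E_i\,O_i(h)=\mathbb E_i\,H_i(h).\tag{5}
$$

*Step 2: averaging over the ordering.* Fix $\pi$. The rank of $a(v)$ within $U_v$ is uniform on $\{1,\dots,n_v\}$. Given that the rank is $j$, the predecessors of $a(v)$ in $U_v$ form a uniform $(j-1)$-subset of $U_v\setminus\{a(v)\}$. This is also the law of $A_v\setminus\{a(v)\}$ given $J_v=j$. Thus
$$
\mathbb E\Big[\sum_iO_i(f)\,\Big|\,\pi\Big]=\sum_v\mathbb E\big[f_{a(v)}(A_v)\,\mathbb I\{J_v\le n_v/2\}\,\big|\,\pi\big].\tag{6}
$$

Node $v$ contributes one term with $j_{i,v}=j$ to $\sum_iH_i$ if $a(v)$ is not among the first $j$ members of $U_v$, and no such term otherwise. This event has probability $(n_v-j)/n_v$. Given the event, those members form a uniform $j$-subset $A$ of $U_v\setminus\{a(v)\}$, and the last of them is uniform in $A$. Since $\sum_{c\in A}f^\sharp_c(A)\le2Mk\,s(A)$, we obtain
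$$
\mathbb E\Big[\sum_iH_i(f^\sharp)\,\Big|\,\pi\Big]\le8Mk\,Y_2 .\tag{7}
$$

*Step 3: a supermartingale.* Let $X_i=O_i(f)-H_i(f^\sharp)$. Let $I_i$ be the indicator of the event
$$
\sum_{v\in W_i}s(A_{i,v})/n_v\le b ,
$$
which is determined by the conditioning in $\mathbb E_i$. Since $A_{i,v}\subseteq U_v\cup\{c_i\}$, the sum is at most $Y_1$. So if $Y_1\le b$, then $I_i=1$ for every $i$ and every ordering.

Suppose $I_i=1$. As $s(A)\le b$ for all $A$,
$$
|O_i(f)|\le4Mb,\qquad O_i(f)^2\le4Mb\,O_i(\tilde f).
$$
Moreover, $\sum_{v\in W_i}\theta_v(j_{i,v})\,Ms(A_{i,v})\le8Mb$. Together with $|f^\sharp|\le2|f|$ and Cauchy–Schwarz, this gives
$$
|H_i(f^\sharp)|\le16Mb,\qquad H_i(f^\sharp)^2\le32Mb\,H_i(\tilde f).
$$
Put $\mu_i=\mathbb E_iO_i(\tilde f)\ge0$. By (5),
$$
\mathbb E_iX_i=-\mu_i,\qquad\mathbb E_iX_i^2\le72Mb\,\mu_i,\qquad|X_i|\le20Mb .
$$
Take $\lambda=1/(72Mb)$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ yields $\mathbb E_ie^{\lambda I_iX_i}\le1$, which also holds when $I_i=0$. By Jensen's inequality,
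$$
\mathbb E\exp\Big(\lambda\,\mathbb E\Big[\sum_iI_iX_i\,\Big|\,\pi\Big]\Big)\le\mathbb E\exp\Big(\lambda\sum_iI_iX_i\Big)\le1 .
$$

*Step 4: conclusion.* By Markov's inequality and Lemma 4, with probability at least $1-2e^{-k}$ we have both $Y_1+Y_2\le b$ and $\mathbb E[\sum_iX_i\mid\pi]\le72Mkb$. On this event, (7) shows that (6) is at most $80Mkb$. By (3), the coalitions with $J_v>n_v/2$ add at most $\sum_v12Ms(U_v)/n_v\le12Mb$. ∎

We can now prove the main result.

**Theorem 1.** *There is a universal constant $C$ such that the following holds for every network $G$ and every sequence $(a_t,\ell_t)_{t\le T}$. Under Assumption 1, if all agents run Algorithm 2 with parameter $k\ge3$, then*
$$
\mathbb P\Big(R_T>CB\sqrt{k\beta_GT}\Big)\le4e^{-k}
\qquad\text{and}\qquad
\mathbb E[R_T]\le CB\sqrt{k\beta_GT}.
$$
*In particular, for $\delta\le1/2$, the choice $k=\lceil\ln(4/\delta)\rceil$ gives $R_T=\mathcal O\big(B\sqrt{\alpha_GT\ln(1/\delta)}\big)$ with probability at least $1-\delta$.*

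*Proof.* Let $u$ minimize the total loss; it is not random. For each set $A$, apply Lemma 3 with $s=s(A)$ to the subsequence of rounds with $a_t\in A$. This defines a deterministic $M_0$-balanced family $\phi$. The occupant of $v$ runs Algorithm 1 on the subsequence corresponding to $A_v$. Since $s(A_v)\ge s_{J_v}$,
$$
R_T\le\sum_v\phi_{a(v)}(A_v)+2Z,\qquad\text{where}\quad Z=\sum_v\sqrt{T_{a(v)}}\;\mathbb I\{T_{a(v)}>s_{J_v}^2\}.\tag{8}
$$
We bound both terms by constant multiples of $k\Lambda=\sqrt{k\beta_GT}$.

*The first term.* Take $\lambda=1/(M_0\Lambda)$. Then $|\lambda\phi|\le1$ and $\phi+\lambda\phi^2\le\phi^\sharp$, so
$$
\mathbb E\big[e^{\lambda\phi_{a(v)}(A_v)}\,\big|\,\pi\big]\le\exp\Big(\lambda\,\mathbb E\big[\phi^\sharp_{a(v)}(A_v)\,\big|\,\pi\big]\Big).
$$
The coalitions are independent given $\pi$. Hence, with probability at least $1-e^{-k}$,
$$
\sum_v\phi_{a(v)}(A_v)\le\sum_v\mathbb E\big[\phi^\sharp_{a(v)}(A_v)\,\big|\,\pi\big]+M_0k\Lambda .
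$$
Lemma 5, applied to the $2M_0$-balanced family $\phi^\sharp$, bounds the right side by $\mathcal O(k\Lambda)$ with probability at least $1-2e^{-k}$.

For the expectation, condition on $J_v=j$. Then $A_v$ is a uniform $j$-set and $a(v)$ is uniform in it. By Lemma 4, the conditional mean of $\phi_{a(v)}(A_v)$ is at most $4M_0ks_j/j$. By (4), the first term in (8) has expectation at most $32M_0k\Lambda$.

*The second term.* We have $\sqrt x\,\mathbb I\{x>s^2\}\le x/s$, and $a(v)$ is uniform and independent of $J_v$. Thus
$$
\mathbb E[Z]\le\sum_v\mathbb E\Big[\frac T{Ns_{J_v}}\Big]=k\sum_v\mathbb E\Big[\frac{s_{J_v}}{J_v}\Big]\le8k\Lambda .
$$
Order the agents so that $T_1\ge\dots\ge T_N$, and reveal the pairs $(\pi(a),J_{\pi(a)})$ in this order. Given the earlier pairs, compare two possible values of the pair of agent $a$. If they have the same node, only the term of $a$ in $Z$ is affected. Otherwise, couple the two conditional laws by swapping $a$ with the later agent that occupies the other node, and redrawing that agent's coalition size. This affects two terms, each by at most $\sqrt{T_a}$.

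The Doob martingale of $Z$ therefore has increments bounded by $2\sqrt{T_a}$. By Azuma's inequality, $Z\le\mathbb E[Z]+\sqrt{8kT}\le11k\Lambda$ with probability at least $1-e^{-k}$. A union bound completes the proof. ∎

Call a random network *exchangeable* if its law is invariant under relabeling. Applying an independent uniform placement does not change such a law. Theorem 1 therefore holds for every exchangeable network, with the realized value of $\beta_G$ in the tail bound and with $\mathbb E\sqrt{\beta_G}$ in the bound on the expectation. In a uniformly random graph, all degrees exceed $N/3$ with probability tending to one, so that $\beta_G\le3$.

The tail bound also tolerates partial knowledge of the placement. Suppose the environment sees $\pi$ and then selects its sequence from a fixed list of at most $e^\kappa$ candidates. A union bound with $k=\lceil\kappa+\ln(4/\delta)\rceil$ gives regret $\mathcal O\big(B\sqrt{\beta_GT(\kappa+\ln(1/\delta))}\big)$ with probability at least $1-\delta$.

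## 6 Stochastic Activations

We next derive the stochastic results of [9] from Theorem 1. Here agents are identified with nodes, the losses are fixed, and a random nonempty set $S_t\subseteq V$ is active at time $t$. Agent $v$ receives $\ell_t$ if $S_t\cap\mathcal N_v\ne\varnothing$, and the system pays $\frac1{|S_t|}\sum_{v\in S_t}\ell_t(x_t(v))$.

Whenever an agent must predict, it draws a fresh $p$ uniformly from $[0,1/4]$ and keeps each loss received so far with probability $p$. It runs Algorithm 1 on the retained losses with distinct labels, and outputs the prediction for a new label. This rule does not use the source of any loss, so it has an *oblivious network interface* in the sense of [9].

**Theorem 2.** *If the sequence $S_1,\dots,S_T$ is exchangeable, then this rule satisfies, for a universal constant $C'$,*
$$
\mathbb P\Big(R_T>C'B\sqrt{k\alpha_GT}\Big)\le5e^{-k}
\qquad\text{and}\qquad
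\mathbb E[R_T]\le C'B\sqrt{k\alpha_GT}.
$$

*Proof.* Independently for each $t$, draw $v_t$ uniformly from $S_t$. Define a directed network $G'$ on $\{1,\dots,T\}$ in which $t$ receives feedback from $t'$ if $S_{t'}\cap\mathcal N_{v_t}\ne\varnothing$. This network is exchangeable. If $t$ and $t'$ are distinct and nonadjacent in $G'$, then $v_t$ and $v_{t'}$ are distinct and nonadjacent in $G$. Hence $\beta_{G'}\le8\alpha_{G'}\le8\alpha_G$.

The predictions $x_t(v_t)$ have the joint law of those of Algorithm 2 on $G'$ with $a_t=t$. So Theorem 1 bounds their regret.

Now condition on the active sets and on all predictions. The differences between the system's loss and $\ell_t(x_t(v_t))$ are independent and centered, and each lies in an interval of length $\sqrt8$. By Hoeffding's inequality, their sum exceeds $2\sqrt{kT}$ with probability at most $e^{-k}$. ∎

With $k=3$, this recovers Theorems 2 and 3 of [9] up to a constant factor. As in their proof of the latter, rounds with no active agent are left out of the regret; conditioning on which rounds these are preserves exchangeability. Theorem 2 also allows directed networks and arbitrary correlations within $S_t$.

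## 7 Lower Bounds

We first show that $\beta_G$ is the right quantity on every network. The construction reveals the comparator one coordinate at a time, in the tradition of [20]. In all examples of this section, $B$ is a universal constant.

**Theorem 3.** *Fix any network $G$, any $T\ge N$, and any algorithms for the agents, which may know $G$, $\pi$, and the current time. There is a sequence of activations and $1$-Lipschitz convex losses on the Euclidean unit ball of $\mathbb R^T$ such that, under Assumption 1, $\mathbb E[R_T]\ge\frac16\sqrt{\beta_GT}$.*

*Proof.* Draw the active agents independently and uniformly. Draw $u$ uniformly from $\{\pm1/\sqrt T\}^T$, and let
$$
\ell_t(x)=\Big(\sum_{i\le t}\big(x(i)-u(i)\big)^2\Big)^{1/2}.
$$
The comparator $u$ has zero loss. Fix $t\ge\lceil T/2\rceil$, condition on $\pi(a_t)=v$, and let $m=\lceil N/(2n_v)\rceil\le t$. With probability at least $1-(m-1)n_v/N\ge1/2$, the active agent heard none of the previous $m-1$ rounds.

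In that case, $x_t$ is independent of the block $u'$ formed by coordinates $t-m+1,\dots,t$ of $u$. Since $\|x'-u'\|+\|x'+u'\|\ge2\|u'\|$ for every $x'$, the expected loss is at least $\sqrt{m/T}$. Summing over $t$ and averaging over $v$,
$$
\mathbb E[R_T]\ge\frac T2\cdot\frac1N\sum_v\frac12\sqrt{\frac N{2n_vT}}=\frac{\sqrt{\beta_GT}}{4\sqrt2}.
$$
The random sequence is independent of $\pi$, so some fixed sequence attains this bound. ∎

We turn to the confidence level. An algorithm is *unaware of the graph* if an agent's prediction depends only on its identity, the identities of its neighbors, the time, the feedback it received, and internal randomness. The algorithm may be tuned to $\alpha$, $T$, and $\delta$.

**Theorem 4.** *There are constants $c,\delta_0>0$ such that the following holds for integers $\alpha\ge3$, for $\delta\le\delta_0$, and for $T\ge\alpha\ln(1/\delta)$. For every algorithm unaware of the graph, there are an undirected network $G$ with $\alpha_G\le\alpha$ and a sequence of activations and $1$-Lipschitz linear losses on $[-1,1]$ such that, under Assumption 1,*
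$$
\mathbb P\Big(R_T\ge c\sqrt{\alpha T\ln(1/\delta)}\Big)\ge\delta .
$$

*Proof.* Let $N=T$ and $a_t=t$. Draw independent types $\tau_t$ uniformly from $\{0,\dots,\alpha\}$. Join two agents if they have the same type or if one has type $0$. This network is exchangeable and has independence number at most $\alpha$.

Let $\xi$ be a fair sign, $\varepsilon^2=\alpha\ln(1/\delta)/(200T)$, and $\ell_t(x)=-y_tx$ with $y_t\in\{\pm1\}$. Consider two laws under which the $y_t$ are independent given $\xi$ and the types. Under $P_0$, all have mean $\varepsilon\xi$. Under $P_1$, the mean is changed to $-\varepsilon\xi$ when $\tau_t=0$. Then
$$
\mathrm{KL}(P_1\|P_0)=\frac T{\alpha+1}\,\varepsilon\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac3{200}\ln\frac1\delta .
$$

Under $P_1$, an agent of nonzero type has neighbors that are equally likely to be of its own type or of type $0$. Given the set of its neighbors, it therefore sees independent fair signs, whatever the value of $\xi$. So its prediction is independent of $\xi$.

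We have $R_T\ge\sum_ty_t(\xi-x_t)$. Let $m_t$ be the mean of the $t$-th term under $P_1$, given $\xi$, the types, the internal randomness, and the earlier losses. It equals $\varepsilon(1-\xi x_t)$ if $\tau_t\ne0$, and it lies in $[-2\varepsilon,0]$ otherwise. Hence
$$
\mathbb E_{P_1}\sum_tm_t\ge\varepsilon T\,\frac{\alpha-2}{\alpha+1}\ge\frac{\varepsilon T}4
\qquad\text{and}\qquad
\sum_tm_t\le2\varepsilon T .
$$
It follows that $\sum_tm_t\ge\varepsilon T/8$ with probability at least $1/16$.

The martingale $\sum_t\big(y_t(\xi-x_t)-m_t\big)$ has variance at most $4T$. It falls below $-\varepsilon T/16$ with probability at most $1024/(\varepsilon^2T)$, which is at most $1/32$ for small $\delta_0$. Thus the event $\mathcal E=\{R_T\ge\varepsilon T/16\}$ has $P_1(\mathcal E)\ge1/32$. By the data-processing inequality [16],
$$
\ln\frac1{P_0(\mathcal E)}\le32\big(\mathrm{KL}(P_1\|P_0)+\ln2\big)\le\ln\frac1\delta
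$$
for small $\delta_0$. Under $P_0$, the losses are independent of the exchangeable network. Averaging gives a fixed graph and a fixed loss sequence with the required property. ∎

Finally, we show that the identity of the sender is needed. Expected regret does not reveal this. Indeed, if the occupant of $v$ runs OMD on all its feedback, then its iterates depend only on $U_v$, and $a(v)$ is uniform in $U_v$. Therefore
$$
\mathbb E[R_T]\le\sum_v\frac{2B}{n_v}\,\mathbb E\sqrt{\textstyle\sum_{c\in U_v}T_c}\le2B\sqrt{\beta_GT}.
$$
Nevertheless, no algorithm of this kind has a useful high-probability guarantee.

**Theorem 5.** *Let $G$ be a star whose number of nodes is a multiple of $4$. Suppose each agent's prediction depends only on the sequence of losses it received and on internal randomness. For every $T$, there is a sequence of activations and $1$-Lipschitz linear losses on $[-1,1]$ such that, under Assumption 1, $\mathbb P(R_T\ge T/8)\ge1/64$.*

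*Proof.* Fix a set $F$ of $N/4$ agents. Draw a fair sign $\xi$ and independent uniform active agents. Let $\ell_t(x)=\xi x$ if $a_t\in F$, and $\ell_t(x)=-\xi x$ otherwise.

With probability $1/4$, the center is occupied by a member of $F$. Condition on this event. Each agent outside $F$ then receives the two possible losses at equal rates, so its predictions are independent of $\xi$. The regret against $\xi$ has mean $1$ in a round with $a_t\notin F$, and it is at least $-2$ in any other round. Its total has mean at least $T/4$ and never exceeds $2T$, so it is at least $T/8$ with conditional probability at least $1/16$. Averaging over the random sequence completes the proof. ∎

## 8 Conclusions

The $\sqrt{\alpha T}$ rate of cooperative online learning does not require stochastic activations. A single random placement yields it for every schedule and every loss sequence, with high probability and without knowledge of the graph. In this setting the optimal rate on each network is determined by its degrees.

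Our bound does not apply to an environment with unrestricted knowledge of the placement, and our constants are much larger than those of OMD. It would be interesting to know whether one algorithm can attain the optimal bound for all confidence levels at once. Another question is whether agents who know the graph can replace the product $\alpha\ln(1/\delta)$ by the sum $\alpha+\ln(1/\delta)$.

## A Learning with Labeled Rounds: The Potential

*Proof of Lemma 2.* Put $h=1+g$, which is $1$-strongly convex with values in $[1,2]$. On the cone $\mathcal K$, define $\Omega(\omega\,\mathrm{ev}_x)=\omega^2\big(1+h(x)^2\big)/20$, and let
$$
\psi(z)=\max_{q\in\mathcal K}\big(q[z]-\Omega(q)\big)=\max_{x\in\mathcal X}\frac{5\max\{z(x),0\}^2}{1+h(x)^2}.
$$
Then $\psi$ is convex, $\psi(0)=0$, and $\psi(z)\ge\max\{z(x),0\}^2$ for all $x$.

We first prove a midpoint inequality for $\Omega$. Let $q=\omega\,\mathrm{ev}_x$ and $q'=\omega'\,\mathrm{ev}_{x'}$, not both zero, and put
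$$
\Delta^2=(\omega-\omega')^2+\omega\omega'\|x-x'\|^2 .
$$
Their midpoint is $\bar q=\bar\omega\,\mathrm{ev}_{\bar x}$, with $\bar\omega=(\omega+\omega')/2$ and $\bar x=(\omega x+\omega'x')/(2\bar\omega)$. Strong convexity gives
$$
\frac{\omega h(x)+\omega'h(x')}2\ge\bar\omega h(\bar x)+\frac{\omega\omega'}{8\bar\omega}\|x-x'\|^2 .
$$
Squaring, and using the convexity of the square and $h\ge1$, we get
$$
\frac{\omega^2h(x)^2+\omega'^2h(x')^2}2\ge\bar\omega^2h(\bar x)^2+\frac{\omega\omega'}4\|x-x'\|^2 .
$$
Also $(\omega^2+\omega'^2)/2=\bar\omega^2+(\omega-\omega')^2/4$. Therefore
$$
\frac{\Omega(q)+\Omega(q')}2\ge\Omega(\bar q)+\frac{\Delta^2}{80},
$$
and this also holds when $q=q'=0$.

Now let $q$ attain the maximum defining $\psi(z)$. Comparing its value with that of $\bar q$ shows that, for every $q'\in\mathcal K$,
$$
q'[z]-\Omega(q')\le\psi(z)-\Delta^2/40 .
$$
For $r\in\mathcal A$, define the norm $\nu(r)=\big(\max_{\mathcal X}|r|^2+\mathrm{Lip}(r)^2\big)^{1/2}$. Then
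$$
\big|q'[r]-q[r]\big|\le|\omega-\omega'|\max_{\mathcal X}|r|+\min\{\omega,\omega'\}\,\mathrm{Lip}(r)\,\|x-x'\|\le\nu(r)\Delta .
$$
Since $\nu(r)\Delta-\Delta^2/40\le10\nu(r)^2$, maximizing over $q'$ yields
$$
0\le\psi(z+r)-\psi(z)-q[r]\le10\,\nu(r)^2 .
$$
Thus $\psi$ is differentiable, with $\psi'(z)=q$.

Set $\Psi(z)=\psi(z)+\psi(-z)$. The first property follows from the lower bound on $\psi$. The second follows from the last display, because $\nu(r)^2\le9$ when $r$ is $1$-Lipschitz and $|r|\le\sqrt8$. ∎
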